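# A sharp threshold on matrix–vector products for approximated Kalman filters of unstable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank Kalman filter of Tsuzuki and Ohki keeps the estimation error bounded, but it multiplies the system matrix $A$ by a whole frame at every sample and uses the exact transition matrix. We determine how far this cost can be reduced when $A$ is available only through products with $A$ and $A^\top$, in exact arithmetic. We consider uniformly well-conditioned time-invariant systems with bounded numbers of outputs and unstable eigenvalues. The stable spectrum lies in an ellipse or real interval with Green's function $g$, and the unstable spectrum lies in an interval or planar region $\Lambda$. For sampling period $h$, the threshold is $q^*=\max_{\lambda\in\Lambda}h\,\mathrm{Re}\lambda/g(\lambda)$ products per sample, regardless of the number of unstable modes. Above it, a filter with linear memory has bounded excess error over the Kalman filter and eventually meets any given tolerance, uniformly in the dimension. Below it, if the conditioning bound of the class is large enough, every nonlinear or randomized filter has a worst-case error exponential in the dimension. The same analysis covers general discrete-time systems.

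## 1. Introduction

The Kalman filter [1] is the optimal estimator for linear Gaussian systems, but its covariance recursion is too expensive for large models. Low-rank and matrix-free approximations avoid this recursion [2–4]. For a large model, a basic measure of their cost is the number of products of the system matrix with a vector.

Tsuzuki and Ohki showed that a filter built on Oja's flow has bounded error exactly when its rank covers the unstable eigenvalues, both in continuous time [5] and with sampled observations [6]. Later work treats the global convergence of the flow [7], a power method for general discrete-time systems [8], and time-varying systems [9]. With rank $r$ and $s$ Euler steps per sample, the filter of [6] spends $sr$ products with $A$ on the flow. It also multiplies the estimate by the exact matrix $e^{Ah}$.

The last operation cannot simply be approximated. The state of an unstable system grows exponentially, so a fixed relative error in the prediction produces an unbounded estimation error in general. It is therefore unclear whether a fixed number of products per sample suffices in every dimension, and what the smallest such number is.

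Lower bounds on products are known for static problems, namely eigenvectors and linear equations, for deterministic [10] and randomized [11–14] algorithms. For instance, the bounds of [13] allow transposed products and are within a factor of four of optimal. These results do not cover a filter, which also learns about $A$ from exponentially large observations. To our knowledge, neither side of the threshold below was known.

This paper treats classes of systems with uniform conditioning bounds, bounded numbers of outputs and unstable eigenvalues, and stable spectrum in an ellipse or interval (Section 3.1). It makes three contributions.

1. For every budget $q>q^*$ of products per sample, we construct a filter whose excess error over the Kalman filter is bounded, and eventually below any prescribed tolerance, uniformly in the dimension $n$ (Theorem 1).
2. For $q<q^*$ and a sufficiently large conditioning bound, every filter has error $e^{\Omega(n)}$ on some reachable and observable system with at most two unstable eigenvalues (Theorem 2).
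3. Below the threshold, the exponential growth rates in the two theorems agree up to an arbitrarily small loss.

Section 2 collects the known results that we use. Section 3 presents the filter and the lower bound. Section 4 evaluates the threshold in examples, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The transpose and conjugate transpose are $A^\top$ and $A^\dagger$. Symmetric matrices are ordered by semidefiniteness. The first coordinate vector is $e_1$, and the imaginary unit is $\mathrm i$. The letter $c$ denotes positive constants that may change from line to line. They never depend on the dimension, the time, or the particular system in the class.

## 2. Previous work

### 2.1 Kalman filter

Consider
$$x[k+1]=A_dx[k]+G_dw_d[k],\qquad y[k]=Cx[k]+Hv_d[k],\tag{1}$$
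where $x[k]\in\mathbb R^n$, $x[0]\sim N(0,\Sigma_0)$, the noises are standard Gaussian, and all these inputs are independent. Put $M=HH^\top>0$ and $Q=G_dG_d^\top$. We write $A_d=\varphi(A)$ and treat two cases together.

- **Sampled-data case**, as in [6]: $\varphi(z)=e^{hz}$ and $Q=\int_0^he^{At}GG^\top e^{A^\top t}dt$.
- **Discrete-time case**: $\varphi(z)=z$ and $Q=GG^\top$.

The Kalman estimate is $\hat x_k=\mathbb E[x[k]\mid y[0],\dots,y[k-1]]$. Its error covariance satisfies $P_0=\Sigma_0$ and $P_{k+1}=\mathrm{Ric}(P_k)$, where
$$\mathrm{Ric}(X)=\min_K\{(A_d-KC)X(A_d-KC)^\top+KMK^\top+Q\}.\tag{2}$$
The minimum is attained at $K(X)=A_dXC^\top(CXC^\top+M)^{-1}$. By (2), $\mathrm{Ric}$ is monotone and concave on $X\ge0$.

### 2.2 Low-rank filter

The filter of [6] evolves an orthonormal $n\times r$ frame by the Oja flow
$$\varepsilon_0\dot U=(I-UU^\top)AU,\qquad 0<\varepsilon_0\le1.\tag{3}$$
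It computes its gain from the Riccati recursion of $(U^\top A_dU,\,U^\top G_d,\,CU)$.

**Proposition 1** ([6, Thm. 1]). *In the sampled-data case, let $(A_d,G_d,C)$ be reachable and observable. Assume a gap between the $r$th and $(r+1)$th largest real parts of the eigenvalues of $A$, and let $U$ lie in the stable equilibrium set of (3). The steady-state error dynamics are Schur stable if and only if $r$ is at least the number of unstable eigenvalues.*

### 2.3 Gaussian random matrices

Fix $\tau\in(-1,1]$ and put $\tau_\pm=\sqrt{(1\pm\tau)/2}$. For an $N\times N$ matrix $\Xi$ of independent standard Gaussians, define
$$W=\frac{\tau_+(\Xi+\Xi^\top)+\tau_-(\Xi-\Xi^\top)}{\sqrt{2N}}.\tag{4}$$
Each off-diagonal entry has variance $1/N$. Entries belonging to different unordered index pairs are independent.

Let $\mathsf a_1,\mathsf a_2$ be the creation operators on the full Fock space over $\mathbb C^2$, with vacuum $\Omega$. Put
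$$\mathsf u=\tau_+\mathsf a_1+\mathrm i\tau_-\mathsf a_2,\qquad \mathsf d=\tau_+\mathsf a_1^*+\mathrm i\tau_-\mathsf a_2^*.$$
Then $\|\mathsf u\|=\|\mathsf d\|=1$, $\mathsf d\mathsf u=\tau I$ and $\mathsf d\Omega=0$, and the vectors $\mathsf u^j\Omega$ are orthonormal. The strong asymptotic freeness of independent symmetric and skew-symmetric Gaussian matrices gives the following.

**Proposition 2** (Adapted from [15]). *For every polynomial $f$, in probability as $N\to\infty$,*
$$\|f(W)\|\to\|f(\mathsf u+\mathsf d)\|,\qquad N^{-1}\|f(W)\|_F^2\to\|f(\mathsf u+\mathsf d)\Omega\|^2.$$

A *query procedure* chooses real orthonormal vectors $v_1=e_1,v_2,\dots$, where $v_{m+1}$ is a measurable function of the answers $Wv_i$ and $W^\top v_i$ for $i\le m$. Let $\mathcal V_m=\mathrm{span}(v_1,\dots,v_m)$ and $\mathcal V_0=\{0\}$. Distances of complex vectors are taken to the complex span.

**Proposition 3** (Adapted from [11]). *Given the first $m$ pairs of answers, the compression of $W$ to $\mathcal V_m^\perp$, in any orthonormal basis determined by these answers, has the law of the lower right $(N-m)\times(N-m)$ block of (4).*

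The symmetric case appears in [11]. The general case follows by the same induction: the law of (4) is invariant under orthogonal conjugation, and its first row and column are independent of the remaining block.

**Proposition 4** (Hanson–Wright inequality [16]). *For a standard Gaussian vector $\xi$, a real matrix $Y$ and $t>0$,*
$$\mathbb P(|\xi^\top Y\xi-\mathrm{Tr}\,Y|>t)\le2\exp\big(-c_0\min\{t^2/\|Y\|_F^2,\ t/\|Y\|\}\big),$$
*where $c_0>0$ is absolute.*

## 3. Main results

### 3.1 Systems and cost model

Fix $z_0\in\mathbb R$, $\ell>0$ and $\tau\in(-1,1]$. The stable set is
$$\mathcal S=z_0+\ell\,\mathrm{conv}\{\omega+\tau/\omega:|\omega|=1\}.$$
This is a filled ellipse for $\tau<1$, a disc for $\tau=0$, and a real interval for $\tau=1$. Each $z\notin\mathcal S$ is uniquely $z_0+\ell(\zeta+\tau/\zeta)$ with $|\zeta|>1$. The Green's function is $g(z)=\log|\zeta|$.

The unstable set $\Lambda$ is a compact real interval of positive length. When $\tau<1$, it may instead be the closure of a nonempty bounded open set that is symmetric about the real axis. We assume $|\varphi|<1$ on $\mathcal S$ and $|\varphi|\ge1$ on $\Lambda$.

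For integers $r,p\ge1$ and $\kappa>1$, let $\mathcal C$ be the class of systems (1), of all dimensions, that satisfy the following.

- **(A1)** The spectrum of $A$ lies in $\mathcal S\cup\Lambda$, with at most $r$ eigenvalues in $\Lambda$ counting multiplicity. Moreover, $\|f(A)\|\le\kappa\max_{\mathcal S\cup\Lambda}|f|$ for every $f$ holomorphic near $\mathcal S\cup\Lambda$.
- **(A2)** There are at most $p$ outputs, and $C,G,M,M^{-1},\Sigma_0$ have norm at most $\kappa$.
- **(A3)** The equation $P=\mathrm{Ric}(P)$ has a solution with $\kappa^{-1}I\le Q\le P\le\kappa I$.

The norm bound in (A1) holds, for example, if $A$ has an eigenvector matrix with condition number at most $\kappa$. Multiple and defective eigenvalues are allowed. Condition (A3) is a uniform form of reachability and detectability.

A **$q$-filter** knows $C,G,H,\Sigma_0$ and the class, but not $A$. It may request products $Av$ and $A^\top v$ for real vectors $v$. It computes $\tilde x_k$ from $y[0],\dots,y[k-1]$, an independent random seed, and at most $qk$ products in total. All other computation is exact and unrestricted, apart from measurability. Its excess error is
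$$D_k=\mathbb E\|x[k]-\tilde x_k\|^2-\mathrm{Tr}\,P_k=\mathbb E\|\tilde x_k-\hat x_k\|^2.$$
Since $n$ products determine $A$, the question is whether $D_k$ can be bounded uniformly in $n$. Define
$$\rho(q)=\max_{\lambda\in\Lambda}\big(\log|\varphi(\lambda)|-qg(\lambda)\big),\qquad q^*=\max_{\lambda\in\Lambda}\frac{\log|\varphi(\lambda)|}{g(\lambda)}.\tag{5}$$
Then $\rho(q)$ has the sign of $q^*-q$.

Let $\Pi_u$ and $\Pi_s$ be the spectral projectors of $A$ for $\Lambda$ and $\mathcal S$. Put $K=K(P)$ and $F=A_d-KC$. By (A1), $A$, $A_d$, $\Pi_u$ and $\Pi_s$ are uniformly bounded, and $\|A_d^i\Pi_s\|\le\kappa(\max_{\mathcal S}|\varphi|)^i$.

### 3.2 A filter that propagates one vector

Define $\Phi_0=2$, $\Phi_1(z)=(z-z_0)/\ell$ and $\Phi_{m+1}=\Phi_1\Phi_m-\tau\Phi_{m-1}$. These are scaled Chebyshev polynomials, with $\Phi_m=\zeta^m+(\tau/\zeta)^m$. For $m\ge1$, this formula and the maximum principle give
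$$|\Phi_m|\le2\ \text{ on }\mathcal S,\qquad|\Phi_m|\ge(1-e^{-2g})e^{mg}\ \text{ outside }\mathcal S.\tag{6}$$

Choose a block length $T$ with $m=\lfloor qT\rfloor-r\ge1$, and a tolerance $\delta\in(0,1/T]$.

**Step 1: Start-up.** Compute matrices $L_i,J_i$ for $0\le i<2T$ with
$$\|L_i-F^iK\|\le\delta,\qquad\|J_i-\Pi_uF^iK\|\le\delta.\tag{7}$$
By Lemma 3 below, the budget covers this by a time $j_0T$ that is uniform over $\mathcal C$. Set $\xi_{j_0}=0$, and set $\tilde x_k=0$ for $k<(j_0+1)T$. Repeat the next steps for $j\ge j_0$, with $\xi=\xi_j$.

**Step 2: Products.** Between times $jT$ and $(j+1)T$, compute $w=\Phi_m(A)\xi$ and $Aw,\dots,A^rw$. This takes $m+r\le qT$ products.

**Step 3: Prediction.** Among the real monic polynomials of degree at most $r$ with all roots in $\Lambda$, including the constant $1$, choose $\chi$ minimizing $\|\chi(A)w\|$. Break ties lexicographically. Let $f_i$ be the polynomial of degree less than $\deg\chi$ that interpolates $\varphi^i/\Phi_m$ at the roots of $\chi$, counting multiplicity, with $f_i=0$ if $\chi=1$. Put
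$$\bar x_i=f_i(A)w,\qquad0\le i<2T.$$
These vectors are real and require no further products.

**Step 4: Update.**
$$\xi_{j+1}=\bar x_T+\sum_{i=0}^{T-1}J_{T-1-i}\big(y[jT+i]-C\bar x_i\big).$$

**Step 5: Estimates for the next block.** For $T\le l<2T$,
$$\tilde x_{jT+l}=\bar x_l+\sum_{i=0}^{l-1}L_{l-1-i}\big(y[jT+i]-C\bar x_i\big).$$

Step 2 is classical Chebyshev acceleration [17, 18]. Step 3 is a constrained version of interpolation at Ritz values [19]. The property we need is that their combined error does not depend on the size of the unstable component of $\xi$. Table 1 compares the costs.

**Table 1.** Products per sample in the sampled-data case.

| Filter | With $A$ or $A^\top$ | With the exact $e^{Ah}$ |
|---|---|---|
| Low-rank filter [6], flow computed online | $sr$ | at least 1 |
| Low-rank filter [6], frame and gain given | 0 | 1 |
| Steps 1–5, start-up included | any $q>q^*$ | 0 |

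### 3.3 Error bounds for the filter

Fix a compact neighborhood $\Lambda_1$ of $\Lambda$ that is disjoint from $\mathcal S$, and put
$$\eta(i,m)=\max_{z\in\Lambda_1}\ \max\{1,|\varphi(z)|\}^i\,e^{-mg(z)}.$$

**Lemma 1.** *For every $\xi\in\mathbb R^n$, $m\ge1$ and $i\ge0$, Steps 2 and 3 give*
$$\|\bar x_i-A_d^i\Pi_u\xi\|\le c\,\eta(i,m)\,\|\Pi_s\xi\|,$$
*where $c$ is independent of $\xi$, $m$ and $i$.*

*Proof.* By (A1) and (6), $\|\Pi_sw\|\le2\kappa\|\Pi_s\xi\|$. The characteristic polynomial $\chi_0$ of $A$ on the range of $\Pi_u$ is admissible in Step 3, and $\chi_0(A)\Pi_u=0$. Hence
$$\|\chi(A)w\|\le\|\chi_0(A)\Pi_sw\|\le c\|\Pi_s\xi\|.\tag{8}$$

Fix a cycle $\Gamma$ in $(\mathrm{int}\,\Lambda_1)\setminus\Lambda$ with winding number one on $\Lambda$ and zero outside $\mathrm{int}\,\Lambda_1$. Write $E_i=\varphi^i/\Phi_m$. Hermite's formula gives $E_i-f_i=\chi R_i$ near $\Lambda$, where
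$$f_i(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{E_i(t)}{\chi(t)}\,\frac{\chi(t)-\chi(z)}{t-z}\,dt,\qquad R_i(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{E_i(t)\,dt}{\chi(t)(t-z)}.$$
On $\Gamma$ we have $|E_i|\le c\eta(i,m)$ by (6), and $|\chi|\ge1/c$ for every admissible $\chi$. Thus $|f_i|\le c\eta(i,m)$ on $\mathcal S$ and $|R_i|\le c\eta(i,m)$ on $\Lambda$.

Let $\tilde R_i$ equal $R_i$ near $\Lambda$ and zero near $\mathcal S$. Then
$$\bar x_i-A_d^i\Pi_u\xi=f_i(A)\Pi_sw-\tilde R_i(A)\chi(A)w.$$
The claim follows from (A1) and (8). ∎

We compare the filter with the steady-state Kalman filter
$$x^\circ_0=0,\qquad x^\circ_{k+1}=Fx^\circ_k+Ky[k]=A_dx^\circ_k+K\nu_k,$$
where $\nu_k=y[k]-Cx^\circ_k$. Put $\mu=(1-\kappa^{-2})^{1/2}$.

**Lemma 2.** *We have $\|F^i\|\le\kappa\mu^i$ and $\|P_k-P\|\le c\mu^{2k}$. Moreover,*
$$\|x^\circ_k-\hat x_k\|_{L^2}^2\le ck\mu^{2k},\qquad\|\nu_k\|_{L^2}\le c,\qquad\|\Pi_sx^\circ_k\|_{L^2}\le c.$$

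*Proof.* By (2) and (A3), $FPF^\top\le P-Q\le\mu^2P$, which gives the first bound. The error covariance of $x_k^\circ$ is
$$V_k=P+F^k(\Sigma_0-P)(F^k)^\top\ge P_k.$$
For $t\in[0,1]$, concavity gives
$$\mathrm{Ric}(tP)\ge tP+(1-t)Q\ge\big(1-\mu^2(1-t)\big)P.$$
Starting from $P_0\ge0$, we obtain $P_k\ge(1-\mu^{2k})P$. Hence both $P_k$ and $V_k$ are within $c\mu^{2k}$ of $P$.

By orthogonality, $x_k^\circ-\hat x_k$ has covariance $V_k-P_k$. This vector is a linear function of at most $pk$ scalar observations, so its covariance has rank at most $pk$. This proves the third bound. Finally, $\nu_k$ has covariance $CV_kC^\top+M$ and dimension at most $p$, and $\Pi_sx_k^\circ=\sum_{i<k}A_d^{k-1-i}\Pi_sK\nu_i$. ∎

**Lemma 3.** *For fixed $T$ and $\delta$, matrices satisfying (7) can be computed with $O(n)$ storage and a number of products that is uniform over $\mathcal C$.*

*Proof.* In the sampled-data case, replace the exponentials in $A_d$ and $Q$ by Taylor polynomials. This gives $\tilde A_d$ and $\tilde Q\ge0$, which converge to $A_d$ and $Q$ uniformly over $\mathcal C$ as the degree grows. Each can be applied to a vector with a number of products that depends only on the degree. In the discrete-time case, take $\tilde A_d=A_d$ and $\tilde Q=Q$.

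Let $\tilde P_t$ be the $t$th Riccati iterate from zero for $(\tilde A_d,\tilde Q)$, and let $\tilde K$ be its gain. Put $L_i=(\tilde A_d-\tilde KC)^i\tilde K$. For fixed $t$, these matrices are Lipschitz functions of $(\tilde A_d,\tilde Q)$ on bounded sets. The Lipschitz constants are independent of $n$, because every inverse involved has norm at most $\|M^{-1}\|$. Apply Lemma 2 with $\Sigma_0=0$, and choose first $t$ and then the Taylor degree large. This makes $\|L_i-F^iK\|$ arbitrarily small for $i<2T$, uniformly over $\mathcal C$.

No $n\times n$ iterate is formed. Applying $\tilde P_{t+1}$ to a vector takes at most $p+1$ applications of $\tilde P_t$ and one application each of $\tilde A_d^\top$, $\tilde A_d$ and $\tilde Q$. The depth and size of this recursion are independent of $n$.

To obtain $J_i$, apply Steps 2 and 3 to each column of $L_i$ with a large value of $m$, and take the output $\bar x_0$. Since $\eta(0,m)\to0$, Lemma 1 gives (7). ∎

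**Theorem 1.** *Fix the class $\mathcal C$, a budget $q>0$ and $\varepsilon>0$. For suitable $T$ and $\delta$, Steps 1–5 define a $q$-filter with $O(n)$ working storage and the following properties.*

*(a) If $q>q^*$, then $D_k\le c$ for all $k$, and $D_k\le\varepsilon$ for all $k\ge k_1$.*

*(b) If $q\le q^*$, then $D_k\le c\,e^{2k(\rho(q)+\varepsilon)}$ for all $k$.*

*The constants $c$ and $k_1$, and the constant in the storage bound, depend only on the class, $q$ and $\varepsilon$.*

*Proof.* The estimates in Step 5 use at most $q(j+1)T$ products in total, and only past observations. Hence this is a $q$-filter. It stores a bounded number of vectors.

Until $T$ and $\delta$ are fixed, $c$ is independent of both, while $c_T$ may depend on $T$ but not on $\delta$. Define
$$\Delta_j=x^\circ_{jT}-\Pi_u\xi_j,\qquad a_j=\|\Delta_j\|_{L^2},\qquad b_j=\|\Pi_s\xi_j\|_{L^2},\qquad\eta=\eta(T,m).$$
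Within block $j$, put $x_i^*=A_d^i\Pi_u\xi_j$. Since $x^*_{i+1}=Fx_i^*+KCx_i^*$,
$$x^\circ_{jT+l}=x_l^*+F^l\Delta_j+\sum_{i<l}F^{l-1-i}K\big(y[jT+i]-Cx_i^*\big).\tag{9}$$
We also have $x^\circ_{jT+i}-x_i^*=A_d^i\Delta_j+\sum_{t<i}A_d^{i-1-t}K\nu_{jT+t}$. Therefore
$$\|y[jT+i]-Cx_i^*\|_{L^2}\le c_T(1+a_j)\qquad(i<2T).\tag{10}$$

Because $\delta\le1/T$, both $\sum_i\|L_i\|$ and $\sum_i\|J_i\|$ are at most $c$. Apply $\Pi_u$ to (9) with $l=T$, and compare with Step 4. Lemma 1, (7) and (10) give
$$\big\|\xi_{j+1}-\Pi_u\big(x^\circ_{(j+1)T}-F^T\Delta_j\big)\big\|_{L^2}\le c\eta b_j+c_T\delta(1+a_j).$$
Here $F^T$ is the $T$th power of $F$. Projecting with $\Pi_s$ and $\Pi_u$ and using Lemma 2, we obtain
$$b_{j+1}\le c\eta b_j+c_T\delta(1+a_j),\tag{11}$$
$$a_{j+1}\le c+c\mu^Ta_j+c\eta b_j+c_T\delta(1+a_j).\tag{12}$$
Comparing (9) with Step 5 gives, for $T\le l<2T$,
$$\|\tilde x_{jT+l}-x^\circ_{jT+l}\|_{L^2}\le c\mu^Ta_j+c_Tb_j+c_T\delta(1+a_j).\tag{13}$$
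For fixed $T$ and $\delta$, the start-up has bounded length. The recursion $x^\circ_{k+1}=A_dx^\circ_k+K\nu_k$ then bounds $a_{j_0}$ and the start-up errors uniformly over $\mathcal C$.

(a) Since $\rho(q)<0$, we can choose $\Lambda_1$ so that $\eta\le ce^{T\rho(q)/2}$. Choose $T$ and then $\delta$ so that the coefficients $c\eta$, $c\mu^T$ and $c_T\delta$ in (11) and (12) are at most $1/8$. Then
$$a_{j+1}+b_{j+1}\le c+\tfrac12(a_j+b_j).$$
With (13) and Lemma 2, this bounds $D_k$ for all $k$.

For $j$ beyond a bound that is uniform over $\mathcal C$, we have $a_j\le c$ with $c$ independent of $T$ and $\delta$. After a further uniform delay, (11) gives $b_j\le c_T\delta$. The right side of (13) is then at most $c\mu^T+c_T\delta$. Taking $T$ larger and then $\delta$ smaller makes this at most $\sqrt\varepsilon/2$. Lemma 2 completes the proof of (a).

(b) Choose $\Lambda_1$ so that $\eta\le ce^{T(\rho(q)+\varepsilon/2)}$, and take $c_T\delta\le1$. Since $\rho(q)\ge0$, (11) and (12) show that $1+a_j+b_j$ grows by a factor of at most $ce^{T(\rho(q)+\varepsilon/2)}$ per block. For large $T$, this factor is at most $e^{T(\rho(q)+\varepsilon)}$. Now use (13) and Lemma 2. ∎

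### 3.4 Lower bound for every filter

A filter with small error must locate an unstable eigenvector to exponentially high precision. We first bound the precision that products can provide. We then show that the observations do not change this rate.

**Lemma 4.** *Let $W$ be as in (4), and let $R>1$. There is $\kappa_1$ such that, with probability tending to one,*
$$\|W\|\le3,\qquad\big\|((\omega+\tau/\omega)I-W)^{-1}\big\|\le\kappa_1\quad\text{for all }|\omega|\ge R.$$
*For fixed $z=\zeta+\tau/\zeta$ with $|\zeta|>1$, we have $N^{-1}\|(zI-W)^{-1}\|_F^2\to(|\zeta|^2-1)^{-1}$ in probability.*

*Proof.* Define $p_0=1$, $p_1(t)=t$ and $p_{j+1}=tp_j-\tau p_{j-1}$. From $\mathsf d\mathsf u=\tau I$, induction gives $p_j(\mathsf u+\mathsf d)=\sum_{i=0}^j\mathsf u^i\mathsf d^{j-i}$. This operator has norm at most $j+1$ and maps $\Omega$ to $\mathsf u^j\Omega$. For fixed $J$, Proposition 2 therefore gives $\|p_j(W)\|\le j+2$ for all $j\le J$, with probability tending to one.

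The recurrence telescopes to
$$\big((\omega+\tau/\omega)I-W\big)\sum_{j<J}\omega^{-j-1}p_j(W)=I-\omega^{-J}p_J(W)+\tau\omega^{-J-1}p_{J-1}(W).$$
For $|\omega|\ge R$, the right side is within $2(J+2)R^{-J}$ of $I$. Taking $J$ large proves the resolvent bound.

At $\omega=\zeta$, the squared Frobenius norm of the sum, divided by $N$, tends to $\sum_{j<J}|\zeta|^{-2j-2}$ by Proposition 2. Letting $J\to\infty$ proves the last claim. ∎

**Lemma 5.** *Fix $z=\zeta+\tau/\zeta$ with $|\zeta|>1$, and $0<\theta<1/|\zeta|$. There are $\gamma_0>0$ and events $\mathcal E_N$, depending only on $W$ and with probability tending to one, such that the following holds for large $N$. For every query procedure, on $\mathcal E_N$ and outside an event of probability at most $e^{-\gamma_0N}$,*
$$\mathrm{dist}(u,\mathcal V_m)\ge\theta^m\|u\|\tag{14}$$
*for all $m\le\gamma_0N$ and all $u\in\mathbb C^N$ that satisfy $(z'I-W)u\in\mathbb Ce_1$ for some $z'$ with $|z'-z|\le\gamma_0$.*

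*Proof.* Put $\sigma=\theta/\sqrt{1-\theta^2}$ and choose $\sigma<\sigma_1<\sigma_2<\sigma_3<(|\zeta|^2-1)^{-1/2}$. By Lemma 4, we can take
$$\mathcal E_N=\{\|(zI-W)^{-1}\|\le\kappa_1,\ \ \|(zI-W)^{-1}\|_F^2\ge N\sigma_3^2\}.$$

Fix $0\le m<\gamma_0N$ and condition on the first $m$ pairs of answers. From these answers, choose a subspace $\mathcal R\perp\mathcal V_m$ of dimension $m+1$ such that $\mathcal V_m\oplus\mathcal R$ contains $W\mathcal V_m$ and $v_{m+1}$. Put $\mathcal Z=(\mathcal V_m\oplus\mathcal R)^\perp$, which has codimension $l=2m+1$.

Let $W'$ be the compression of $W$ to $\mathcal Z$, and let $B$ be the block of $W$ from $\mathcal R$ to $\mathcal Z$. By Proposition 3, $B$ has independent $N(0,1/N)$ entries and is independent of $W'$. Projecting the equation for $u$ onto $\mathcal Z$ gives
$$(z'I-W')u_{\mathcal Z}=Bu_{\mathcal R}.\tag{15}$$

Let $X$ be the pseudoinverse of $zI-W'$ after truncation to its $N-2l$ largest singular values. With singular values $s_i$ in decreasing order, interlacing gives
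$$s_i(zI-W)\ge s_i(zI-W')\ge s_{i+2l}(zI-W)\qquad(i\le N-2l).$$
For small $\gamma_0$ and large $N$, it follows that on $\mathcal E_N$
$$\|X\|\le\kappa_1,\qquad\|X\|_F^2\ge N\sigma_3^2-2l\kappa_1^2\ge N\sigma_2^2.\tag{16}$$
Also $\|X(zI-W')\|\le1$.

Condition further on any $W'$ for which (16) holds, and put $Y=X^\dagger X$. For real unit vectors $a$ and $a'$, the number $a^\top B^\top YBa'$ is a Gaussian quadratic form with mean $(\mathrm{Tr}\,Y/N)\,a^\top a'$. Its matrix has spectral norm at most $\kappa_1^2/N$ and squared Frobenius norm at most $\kappa_1^4/N$. Apply Proposition 4 to its real and imaginary parts, for all $a,a'$ in a $1/4$-net of size at most $9^{m+1}$. This yields
$$\|B^\top YB-(\mathrm{Tr}\,Y/N)I\|\le\sigma_2^2-\sigma_1^2,$$
except with probability $4\cdot81^{m+1}e^{-c_1N}$, where $c_1>0$ does not depend on $\gamma_0$.

Outside this exception, (15) and (16) imply
$$\sigma_1\|u_{\mathcal R}\|\le\|XBu_{\mathcal R}\|\le(1+\kappa_1\gamma_0)\|u_{\mathcal Z}\|.$$
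For small $\gamma_0$, this gives $\|u_{\mathcal Z}\|\ge\sigma\|u_{\mathcal R}\|$. Hence
$$\mathrm{dist}(u,\mathcal V_{m+1})\ge\|u_{\mathcal Z}\|\ge\theta\big(\|u_{\mathcal R}\|^2+\|u_{\mathcal Z}\|^2\big)^{1/2}=\theta\,\mathrm{dist}(u,\mathcal V_m).$$
A union bound over $m$, with $\gamma_0$ small compared with $c_1$, completes the proof. ∎

We now construct the hard systems. Fix $0<q<q^*$ and $0<\varepsilon<\rho(q)$. Put $d=1$ if $\Lambda$ is an interval, and $d=2$ otherwise. In the rest of this subsection, constants depend only on $\varphi,\mathcal S,\Lambda,q$ and $\varepsilon$.

By continuity, we can choose an interior point $\lambda$ of $\Lambda$ (relative to $\mathbb R$ if $d=1$), a number $\ell'\in(0,\ell)$, and $\theta>0$ such that
$$z:=\frac{\lambda-z_0}{\ell'}=\zeta+\frac\tau\zeta,\qquad1<|\zeta|<\frac1\theta,\qquad\log|\varphi(\lambda)|+q\log\theta>\rho(q)-\frac\varepsilon4.\tag{17}$$
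If $d=2$, we also require $\mathrm{Im}\lambda\ne0$, and in the sampled-data case $\mathrm{Im}\lambda\notin(\pi/h)\mathbb Z$.

Let $\Theta=\lambda$ for $d=1$, and $\Theta=\begin{bmatrix}\mathrm{Re}\lambda&\mathrm{Im}\lambda\\-\mathrm{Im}\lambda&\mathrm{Re}\lambda\end{bmatrix}$ for $d=2$. With $n=N+d$, define
$$A=\begin{bmatrix}\Theta&\beta e_1e_1^\top\\\beta e_1e_1^\top&z_0I+\ell'W\end{bmatrix},\qquad C=[I_d\ \ 0],\qquad G=\Sigma_0=I_n,\qquad H=I_d.\tag{18}$$

**Lemma 6.** *For every sufficiently small fixed $\beta>0$, there are $\kappa_0$ and events $\mathcal G_N\subset\mathcal E_N$, depending only on $W$ and with probability tending to one, on which the following hold.*

*(i) System (18) is reachable and observable, and it satisfies (A1)–(A3) with $r=p=d$ and $\kappa=\kappa_0$.*

*(ii) Its unstable eigenvalues are a simple eigenvalue $\lambda'=\lambda+O(\beta)$ and, if $d=2$, its conjugate.*

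*(iii) Let $u$ consist of the last $N$ coordinates of a unit eigenvector $\psi$ for $\lambda'$. Then $\|u\|\ge1/c$ and $(z'I-W)u\in\mathbb Ce_1$, where $z'=(\lambda'-z_0)/\ell'$.*

*Proof.* Put $\mathcal S'=z_0+\ell'\,\mathrm{conv}\{\omega+\tau/\omega:|\omega|=R\}$ with $1<R<|\zeta|$. For $R$ close to one, $\mathcal S'\subset\mathrm{int}\,\mathcal S$ if $\tau<1$, and $\mathcal S'\cap\mathbb R\subset\mathcal S$ if $\tau=1$. Let $\mathcal G_N$ be the intersection of $\mathcal E_N$ with the event in Lemma 4.

At $\beta=0$, the resolvent of $A$ is uniformly bounded outside $\mathcal S'$ and small fixed discs around $\lambda$ and $\bar\lambda$. By the Neumann series, the same holds for small $\beta$. Cauchy's formula shows that each disc contains one simple eigenvalue, and that this eigenvalue and its spectral projector move by $O(\beta)$. All other eigenvalues lie in $\mathcal S'$. For $d=1$, the eigenvalue $\lambda'$ is real.

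If $\tau=1$, then $A$ is symmetric with spectrum in $\mathcal S\cup\Lambda$, which gives (A1). If $\tau<1$, then (A1) follows from Cauchy's formula on $\partial\mathcal S$ and the bounded projectors of the unstable eigenvalues. This also proves (ii).

The first coordinate $\psi_1$ of $\psi$ has modulus $d^{-1/2}+O(\beta)$. The lower block of the eigenvalue equation reads $(z'I-W)u=(\beta/\ell')\psi_1e_1$. Since $\|W\|\le3$, this proves (iii).

Condition (A2) is immediate. Since $G=I$ and $A$ is bounded, $Q\ge I/c$, which also gives reachability. For (A3), let $U=\Pi_uC^\top$, so that $CU=I_d+O(\beta)$. Put $K_0=A_dU(CU)^{-1}$ and $F_0=A_d-K_0C$. Then $F_0\Pi_u=0$ and $\Pi_sF_0=A_d\Pi_s$, so $F_0^{i+1}=F_0A_d^i\Pi_s$. The Riccati iterates from zero increase, and by (2) they are bounded by
$$\sum_{i\ge0}F_0^i(K_0K_0^\top+Q)(F_0^i)^\top\le cI.$$
Their limit satisfies (A3).

An eigenvector of $A$ in $\ker C$ would give an eigenvector of $W$ with zero first coordinate. This has probability zero, because the observability determinant of $(e_1^\top,W)$ is a polynomial that is nonzero at the adjacency matrix of a path. Sampling preserves observability if no two eigenvalues differ by a nonzero multiple of $2\pi\mathrm i/h$ [20]. For each multiple, such a coincidence is the vanishing of a resultant, which is a polynomial in $W$. It is nonzero at $W=0$: there the stable eigenvalues are real and negative, and $\mathrm{Im}\lambda'\notin(\pi/h)\mathbb Z$ when $d=2$ and $\beta$ is small. Removing these null sets from $\mathcal G_N$ completes the proof. ∎

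Fix $\beta$ so small that, on $\mathcal G_N$,
$$|z'-z|\le\gamma_0,\qquad|\mathrm{Im}z'|\ge\tfrac12|\mathrm{Im}z|,\qquad\log|\varphi(\lambda')|+q\log\theta\ge\rho(q)-\frac\varepsilon2.\tag{19}$$

Lemma 5 does not yet apply to a filter, because the filter's queries depend on $W$ through the observations. The next lemma controls this dependence.

**Lemma 7.** *Let $Y_k=(y[0],\dots,y[k-1])$ with $k\ge d$. There is a nonrandom set $\mathcal Y\subset\mathbb R^{dk}$ of volume at most $e^{ck}$ such that $\mathbb P(Y_k\in\mathcal Y\mid W)\ge0.9$ on $\mathcal G_N$. The conditional density of $Y_k$ given $W$ is at most one.*

*Proof.* The density bound holds because $Y_k$ contains independent additive standard Gaussian noise.

Let $\pi(t)=t^d+\pi_1t^{d-1}+\dots+\pi_d$ be the characteristic polynomial of $A_d$ on the range of $\Pi_u$. The vector
$$y[i+d]+\pi_1y[i+d-1]+\dots+\pi_dy[i]\tag{20}$$
equals $C\pi(A_d)\Pi_sx[i]$ plus noise terms with bounded covariance. The covariance of $\Pi_sx[i]$ is at most $cI$. Hence (20) has second moment at most $c$.

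The coefficients of $\pi$ are bounded, and $\|y[i]\|_{L^2}\le e^{c_2k}$ for $i<k$ and some constant $c_2$. Round the coefficients to a grid of mesh $e^{-c_2k}$. There are at most $e^{ck}$ possible results, and the rounded version of (20) still has bounded second moment.

Each rounded polynomial defines a linear map of determinant one. It sends $Y_k$ to $y[0],\dots,y[d-1]$ followed by the rounded vectors (20). For the rounding that corresponds to $W$, Markov's inequality places the image in the centered ball of radius $\sqrt{ck}$ with probability at least $0.9$. This ball has volume at most $e^{ck}$ in $\mathbb R^{dk}$. Let $\mathcal Y$ be the union of its preimages under all these maps. ∎

**Theorem 2.** *Let $0<q<q^*$, $0<\varepsilon<\rho(q)$ and $r,p\ge d$. There are $\kappa_0$, $\gamma>0$ and $n_0$ with the following property. For every $\kappa\ge\kappa_0$, every $n\ge n_0$ and every $q$-filter, some $n$-dimensional system in $\mathcal C$ has*
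$$D_k\ge e^{2k(\rho(q)-\varepsilon)}\qquad\text{at }k=\lfloor\gamma n\rfloor.$$
*This system has the form (18), is reachable and observable, and has exactly $d\le2$ unstable eigenvalues. Its matrix $A$ is symmetric if $\tau=1$. The bound holds even if the filter sees $Y_k$ before requesting any of its $qk$ products.*

*Proof.* Draw $W$ as in (4). Let $x'$ denote the last $N$ coordinates of $\tilde x_k$, and put $m=\lfloor qk\rfloor+3$. Choose $\gamma$ so small that $m\le\gamma_0N$ for large $n$.

For each fixed seed and each fixed value of $Y_k$, the filter defines a query procedure. Start with $e_1$. Append the last $N$ coordinates of each vector that the filter multiplies by $A$ or $A^\top$. Finally append $x'$ and then $Wx'$. Orthonormalize as the vectors arrive, and use arbitrary new directions in place of dependent or missing ones. The answers determine all requested products, since only $W$ is unknown in (18). Thus $e_1$, $x'$ and $Wx'$ lie in $\mathcal V_m$.

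Apply Lemma 5 for each fixed seed and each point of $\mathcal Y$. The density bound in Lemma 7 and Fubini's theorem give
$$\mathbb P\big(\mathcal G_N,\ Y_k\in\mathcal Y,\ \text{(14) fails}\big)\le\mathrm{vol}(\mathcal Y)\,e^{-\gamma_0N}\le e^{ck-\gamma_0N}.\tag{21}$$
This tends to zero if $\gamma$ is small enough.

Take $\psi$ real if $d=1$. Let $\psi_L$ be the left eigenvector for $\lambda'$ with $\psi_L^\dagger\psi=1$, so that $\|\psi_L\|\ge1$. Then $\Pi_ux[k]=\mathrm{Re}(\alpha\psi)$ with $\alpha=d\,\psi_L^\dagger x[k]$. Given $W\in\mathcal G_N$, the variable $\alpha$ is centered Gaussian, and $\mathbb E|\alpha|^2\ge|\varphi(\lambda')|^{2k}$ because $\Sigma_0=I$. Its real or imaginary part carries at least half of this variance. Also $\mathbb E\|\Pi_sx[k]\|^2\le cn$. Hence each of the events
$$|\alpha|\ge|\varphi(\lambda')|^k/c,\qquad\|\Pi_sx[k]\|\le c\sqrt n\tag{22}$$
has conditional probability at least $0.9$. For large $n$, Lemma 7 and (21) show that $\mathcal G_N$, (14) and (22) hold together with probability at least $1/2$.

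On this event, put
$$e=\|\mathrm{Re}(\alpha u)-x'\|\le\|x[k]-\tilde x_k\|+c\sqrt n.$$
If $d=1$, then $\mathrm{dist}(\alpha u,\mathcal V_m)\le e$. If $d=2$, Lemma 6(iii) gives
$$(\mathrm{Im}z')\,\mathrm{Im}(\alpha u)-\big((\mathrm{Re}z')I-W\big)\mathrm{Re}(\alpha u)\in\mathbb Re_1.$$
Since $e_1,x',Wx'\in\mathcal V_m$, we obtain $\mathrm{dist}(\alpha u,\mathcal V_m)\le ce$ in both cases.

On the other hand, (14), (19), (22) and Lemma 6(iii) give
$$\mathrm{dist}(\alpha u,\mathcal V_m)\ge|\alpha|\,\theta^m\|u\|\ge c^{-1}e^{k(\rho(q)-\varepsilon/2)}.$$
Therefore, with probability at least $1/2$, we have $W\in\mathcal G_N$ and
$$\|x[k]-\tilde x_k\|\ge c^{-1}e^{k(\rho(q)-\varepsilon/2)}-c\sqrt n.$$
By averaging, this inequality has probability at least $1/2$ for some fixed $W\in\mathcal G_N$. For that system, $\mathrm{Tr}\,P_k\le cn$ by Lemma 2. Since $k=\lfloor\gamma n\rfloor$ and $\rho(q)>\varepsilon$, the claim follows for large $n$. ∎

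**Corollary 1.** *Fix $\mathcal S$, $\Lambda$ and $r,p\ge d$, and let $q>0$ with $q\ne q^*$. A $q$-filter with $\sup_{\mathcal C}\sup_kD_k<\infty$ exists for every $\kappa$ if and only if $q>q^*$.*

The order $e^{\Omega(n)}$ in Theorem 2 cannot be increased. A filter can output zero until it has read all $n$ columns of $A$ and then run the Kalman filter, which gives $\sup_kD_k\le e^{cn}$.

Limited precomputation does not remove the threshold. Applying Theorem 2 with some $q'\in(q,q^*)$ shows that the exponential error persists even if a sufficiently small constant multiple of $n$ products is granted in advance.

## 4. Examples

The values in this section are evaluations of (5), not simulations.

### 4.1 Comparison with the Oja flow

Consider symmetric sampled-data systems with $\mathcal S=[-L,-b]$ and $\Lambda=[0,a]$, where $0<b<L$. Then $g(\lambda)=2\,\mathrm{arcsinh}\sqrt{(\lambda+b)/(L-b)}$. This function is positive and concave on $\Lambda$, so $\lambda/g(\lambda)$ is increasing. Hence
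$$q^*=\frac{ha}{2\,\mathrm{arcsinh}\sqrt{(a+b)/(L-b)}}\approx\frac h2\sqrt{aL}\qquad(b\ll a\ll L).$$

Suppose that $a$ and $-L$ are eigenvalues of $A$. The linearization of (3) at its stable equilibrium then has the eigenvalue $-(a+L)/\varepsilon_0$. Euler's method with step $h/s$ is linearly stable there only if $s\ge h(a+L)/2$. Computing the flow online in this way costs at least $rh(a+L)/2$ products per sample, about $r\sqrt{L/a}$ times the threshold.

For $h=0.01$, $a=10$, $b=0.1$ and $L=10^5$, we obtain $q^*\approx4.98$. Five products per sample suffice for every fixed $r$, and four do not for large $\kappa$. The Euler implementation with $r=6$ needs more than 3000. This comparison counts products only, and the constants in Theorem 1 can be very large near the threshold.

### 4.2 Effect of the spectral sets

Keep $\Lambda=[0,a]$, and let $\mathcal S$ be the disc with diameter $[-L,-b]$. Then
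$$q^*=\frac{ha}{\log\big(1+2(a+b)/(L-b)\big)}\approx\frac{hL}2.$$
With the parameters above, $q^*\approx495$. Thus no filter attains the square-root saving on this nonsymmetric class, even with products with $A^\top$.

Finally, suppose that the available products are with $A_d$ itself, so that the discrete-time case applies. For $\mathcal S=\{|z|\le b\}$ and $\Lambda=\{1\le|z|\le a\}$ with $0<b<1<a$,
$$q^*=\frac{\log a}{\log(a/b)}<1.$$
Fewer than one product per sample then suffices on average, for any fixed number of unstable modes.

## 5. Conclusion

For the classes of Section 3.1, the number of products per sample needed for a dimension-independent excess error has the sharp threshold (5). It depends on the location of the spectrum, whereas the rank condition for the Oja-flow filter depends on the number of unstable eigenvalues. Above the threshold, propagating one vector is enough to approach the Kalman error. Below it, no choice of rank, memory, nonlinearity or randomization prevents an exponential worst-case error once the conditioning bound is large enough.

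We have not settled the endpoint $q=q^*$ or the threshold for stable sets other than ellipses and intervals. The analysis also assumes exact arithmetic, and it does not optimize the transient or its dependence on $r$, $p$ and $\kappa$.
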